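# On spike and slab multiple testing with an estimated slab scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequentist guarantees for spike and slab multiple testing are known when the slab is fixed and its weight is fitted by marginal maximum likelihood. We ask what happens when the scale of the slab is fitted too. For Cauchy-type slabs in the Gaussian sequence model, the likelihood may then remove the spike altogether. We show that the maximal false discovery rate (FDR) of the $\ell$-value procedure over $s_n$-sparse vectors is $\Phi\big(2s_n\log(n/s_n)/\sqrt{2n}\big)+o(1)$, hence asymptotically at least $1/2$, at every nominal level. The failure affects signals that are easy to detect: for the Cauchy slab it persists up to the amplitude $\sqrt{6\log(n/s_n)}$, and stops there. A fixed penalty on the weight postpones it to the sparsity $(n/\log n)^{2/3}$. In contrast, testing by marginal credible intervals has a uniformly vanishing FDR, even when the slab is learnt nonparametrically within a heavy-tailed class.

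*Keywords:* empirical Bayes, false discovery rate, marginal maximum likelihood, sparsity.

## 1. Introduction

### 1.1. Context

A spike and slab prior gives each null hypothesis a posterior probability, called its $\ell$-value or local FDR. Castillo and Roquain [4] studied the resulting procedures for a fixed heavy-tailed slab whose weight maximises the marginal likelihood. They proved that thresholding the $\ell$-values yields an FDR tending to zero uniformly over sparse vectors. They also proved that thresholding $q$-values attains the nominal level on strong signals, and that testing by marginal credible intervals is essentially the same as thresholding $\ell$-values.

A slab also has a scale, and the empirical Bayes principle gives no reason to fix it. Joint maximisation over weight and scale already appears in [7, 8]. One might expect a second hyperparameter to be harmless, since a heavy-tailed slab works at every fixed scale. This paper asks whether that is so.

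### 1.2. Setting

We observe
$$X_i=\theta_{0,i}+\varepsilon_i,\qquad 1\le i\le n,$$
with independent standard Gaussian $\varepsilon_i$, and we test the hypotheses $\theta_{0,i}=0$. The vector $\theta_0$ lies in the set $\ell_0[s_n]$ of vectors with at most $s_n$ nonzero coordinates. Throughout,
$$s_n\to\infty,\qquad s_n\le n^{\upsilon}\ \text{ for some }\upsilon\in(0,1).$$
Under the prior, the coordinates are independent with law
$$G_{w,\sigma}=(1-w)\delta_0+w\,\sigma^{-1}\gamma(u/\sigma)\,du,\tag{1}$$
and both $w$ and $\sigma$ are estimated.

### 1.3. Aim and results of the paper

For the Cauchy and quasi-Cauchy slabs favoured in [4], the answer is as follows.

- Theorem 1 gives the exact asymptotic maximal FDR of the $\ell$-value procedure. It rises from $1/2$ to $1$ as $s_n$ crosses $\sqrt n/\log n$. With a fixed penalty on $w$, it jumps from $0$ to $1$ as $s_n$ crosses $(n/\log n)^{2/3}$.
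- Theorem 2 treats signals of size $a\sqrt{2\log(n/s_n)}$ with $a>1$, which a fixed slab classifies consistently. For $a<\sqrt3$ we find the probability that all $n$ hypotheses are rejected. It tends to $1/2$ when $s_n=o(\sqrt n/\log n)$. For $a>\sqrt3$ the fixed-slab behaviour returns.
- Theorem 3 shows that the credible interval procedure keeps its FDR bound. This holds for every data-dependent prior in a nonparametric class, provided it satisfies one score inequality.

### 1.4. Organisation of the paper

Section 2 defines the procedures, Section 3 states the results and Section 4 discusses them. Section 5 collects five lemmas, from which the theorems are derived in Section 6. The lemmas are proved in Section 7.

### 1.5. Notation

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. We set $\overline\Phi=1-\Phi$, $\langle x\rangle=1+|x|$ and $H(x)=x^2-1$, so that $\phi''=H\phi$. The support of $\theta_0$ is $S_0$. The positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. Finally,
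$$\zeta_n=\sqrt{2\log(n/s_n)},\qquad \kappa_n=\frac{s_n\zeta_n^2}{\sqrt{2n}},\qquad Z_n=\frac1{\sqrt{2n}}\sum_{i=1}^nH(\varepsilon_i).$$

### 1.6. Relevance and novelty of the approach

The results of [4] were extended to averaged $\ell$-values in [1] and to the sharp testing boundary in [2]. Credible interval rules for the horseshoe prior are analysed in [3]. In each of these works a single hyperparameter is estimated.

It is known that an atom at zero is hard to distinguish from a narrow slab. McCullagh and Polson [10] show that sparse priors are determined to first order by a rate and an exceedance measure, and our parameter $\rho$ below plays the role of their rate. Xiang, Ignatiadis and McCullagh [13] prove that $\ell$-values cannot be estimated uniformly consistently, and illustrate this with Cauchy slabs. Stephens [12] addresses the same difficulty with a penalty on the weight, and advocates the local false sign rate, which is the $m$-value below. Scott and Berger [11] point out that a fitted weight can equal $0$ or $1$.

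These facts do not settle our question. An inconsistent estimate may err on the conservative side, and the true means in Theorem 2 are either zero or very large. The outcome is decided by terms of the likelihood beyond the first-order sparse approximation. To our knowledge, neither the limits in Theorems 1 and 2 nor a uniform FDR bound over sparse vectors for a nonparametrically fitted slab has been obtained before.

## 2. Preliminaries

### 2.1. Procedures and error rates

For a procedure $\varphi(X)\in\{0,1\}^n$, let
$$\mathrm{FDP}(\theta_0,\varphi)=\frac{\sum_{i\notin S_0}\varphi_i}{1\vee\sum_i\varphi_i},\qquad \mathrm{FDR}=E_{\theta_0}\mathrm{FDP},\qquad \mathrm{FNR}(\theta_0,\varphi)=E_{\theta_0}\frac{\sum_{i\in S_0}(1-\varphi_i)}{1\vee|S_0|}.$$

Let $G$ be a symmetric prior on $\mathbb R$, with marginal density $f=\phi*G$. The likelihood ratio
$$\Lambda(x)=\frac{f(x)}{\phi(x)}=\int e^{-u^2/2}\cosh(ux)\,dG(u)$$
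is nondecreasing in $|x|$. The $\ell$-, $q$- and $m$-values are
$$\ell(x)=\frac{G(\{0\})}{\Lambda(x)},\qquad q(x)=\frac{G(\{0\})\,\overline\Phi(|x|)}{\int_{|x|}^\infty f},\qquad m(x)=\frac{\int_{u\le0}e^{|x|u-u^2/2}\,dG(u)}{\Lambda(x)}.\tag{2}$$
Thus $m(x)$ is the smaller of the posterior probabilities of $\{\theta\le0\}$ and $\{\theta\ge0\}$. All three functions are nonincreasing in $|x|$ and bounded by $1/\Lambda$.

Given a fitted prior $\hat G$ and a level $t\in(0,1)$, set
$$\varphi^\ell_i=\mathbf 1\{\ell(X_i)\le t\},\qquad \varphi^q_i=\mathbf 1\{q(X_i)\le t\},\qquad \varphi^m_i=\mathbf 1\{m(X_i)<t\}.$$
For $\varphi^m$ we always take $t<1/2$. This is the marginal credible interval (MCI) procedure of [4]. It rejects when $0$ lies outside the interval between the posterior quantiles of orders $t$ and $1-t$.

### 2.2. Assumptions

The slab $\gamma$ is a bounded unimodal density of the form
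$$\gamma(u)=|u|^{-1-\alpha}k(u^{-2}),\qquad \alpha\in(0,2),\tag{3}$$
where $k:[0,\infty)\to(0,\infty)$ is convex and continuously differentiable. Boundedness and convexity imply
$$k(r)\le Cr^{-(1+\alpha)/2},\qquad 0<-k'(r)\le 2k(r/2)/r.\tag{4}$$

The Student density with $\alpha$ degrees of freedom satisfies (3), with $k(r)\propto(r+1/\alpha)^{-(1+\alpha)/2}$. The case $\alpha=1$ is the Cauchy density. The quasi-Cauchy density $(2\pi)^{-1/2}\{1-|u|\overline\Phi(|u|)/\phi(u)\}$ also satisfies (3), with $\alpha=1$ and
$$k(r)=(2\pi)^{-1/2}\int_0^\infty ye^{-y-ry^2/2}\,dy.$$

### 2.3. Marginal maximum likelihood

Let $L(w,\sigma)=\sum_i\log(\phi*G_{w,\sigma})(X_i)$, with $G_{w,0}=\delta_0$. For a fixed $\lambda\ge0$, take any measurable
$$(\hat w,\hat\sigma)\in\operatorname*{argmax}_{w\in[0,1],\ \sigma\ge0}\ \{L(w,\sigma)+\lambda\log(1-w)\}.\tag{5}$$
For $\lambda=0$ there is no penalty. The case $\lambda>0$ is the penalty of [12]. If $\hat w\hat\sigma=0$, the fitted prior is $\delta_0$ and we set $\hat w=\hat\sigma=0$.

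Put $X^*=1\vee\max_i|X_i|$. At scale $X^*$, the convolution of the slab with $\phi$ is at least $c/X^*$ at every observation. At scale $\sigma$ it is at most $C/\sigma$. Hence a maximiser exists, and
$$\hat\sigma\le CX^*.\tag{6}$$

## 3. Main results

In Theorems 1 and 2, the slab is as in Section 2.2 and the procedures use $\hat G=G_{\hat w,\hat\sigma}$.

**Theorem 1.** *Let $t\in(0,1)$.*

*(i) If $\lambda=0$, then*
$$\sup_{\theta_0\in\ell_0[s_n]}\mathrm{FDR}(\theta_0,\varphi^\ell)=\Phi\left(\frac{2s_n\log(n/s_n)}{\sqrt{2n}}\right)+o(1).$$

*(ii) Let $\lambda>0$ and $s_n^\star=\{n/(\log n)^\alpha\}^{2/(2+\alpha)}$. The same supremum tends to $0$ if $s_n/s_n^\star\to0$, and to $1$ if $s_n/s_n^\star\to\infty$.*

The formula in (i) involves neither $t$ nor $\gamma$. The argument of $\Phi$ is the asymptotic minimax quadratic risk over $\ell_0[s_n]$ (see [6]) divided by the standard deviation of $\sum_i\varepsilon_i^2$. With a fixed scale, the supremum tends to $0$ for the slabs of [4].

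The lower bounds come from events on which every $\ell$-value is at most $t$. They therefore also hold for $\varphi^q$ and for the averaged $\ell$-value procedure studied in [1].

We next turn to strong signals. For $1<a\le b<\infty$, let
$$\mathcal L_0[s_n;a,b]=\{\theta_0:\ |S_0|=s_n,\ \ a\zeta_n\le|\theta_{0,i}|\le b\zeta_n\text{ for }i\in S_0\},$$
and put $a_\star=\sqrt{1+2/\alpha}$.

**Theorem 2.** *Let $\lambda=0$ and $1<a\le b<\infty$. Suppose that $b<a_\star$ or $a>a_\star$, and set*
$$p_n=\overline\Phi\Big(\frac{\alpha}{2-\alpha}\,\kappa_n\Big)\ \text{ if }b<a_\star,\qquad p_n=0\ \text{ if }a>a_\star.$$
*Then, uniformly over $\theta_0\in\mathcal L_0[s_n;a,b]$,*
$$P_{\theta_0}(\hat w=1)=p_n+o(1),$$
$$\mathrm{FDR}(\theta_0,\varphi^\ell)=p_n+o(1),\qquad \mathrm{FDR}(\theta_0,\varphi^q)=p_n+(1-p_n)t+o(1).$$
*Moreover, for all $1<a\le b<\infty$, the FNR of $\varphi^\ell$, $\varphi^q$ and $\varphi^m$ tends to $0$ uniformly over this class.*

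For $\alpha=1$ we have $a_\star=\sqrt3$. When $s_n=O(\sqrt n/\log n)$, fitting the scale thus moves the boundary for consistent classification by $\ell$-values from $\sqrt{2\log(n/s_n)}$ to $\sqrt{6\log(n/s_n)}$.

The proof also identifies the bad event. Suppose that $b<a_\star$ and $s_n=o(\sqrt n/\log n)$. Up to an event of vanishing probability, all $n$ hypotheses are rejected exactly when $\sum_i\varepsilon_i^2>n$.

Our last result is positive. Let $\mathcal G_\alpha$ be the class of priors $(1-w)\delta_0+\nu(u)\,du$ such that $\nu$ is even and $u^{1+\alpha}\nu(u)$ is nondecreasing on $(0,\infty)$. It contains the priors (1) and all their mixtures over $(w,\sigma)$. The only requirement on the fitted prior is
$$\sum_{i=1}^n\frac{\phi(X_i)}{f(X_i)}\le n+2.\tag{7}$$

The derivative at $p=1$ of the log-likelihood of $(1-p)\delta_0+pG$ equals $n-\sum_i(\phi/f)(X_i)$. So (7) holds whenever moving mass to the spike does not improve the likelihood. This covers the estimator (5), and any maximum likelihood estimator over $\mathcal G_\alpha$ or over mixtures of the priors (1). The slack $2$ accommodates the constraint $w\ge1/n$ used in [4].

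**Theorem 3.** *Let $\alpha\in(0,2)$, and let $\hat G\in\mathcal G_\alpha$ be any data-dependent prior satisfying (7). There is $C=C(\alpha,\upsilon,t)$ such that, for large $n$,*
$$\sup_{\theta_0\in\ell_0[s_n]}\mathrm{FDR}(\theta_0,\varphi^m)\le C\,\frac{\log\log n}{\log n}.$$
*The same bound holds for $E_{\theta_0}\big[\mathrm{FDP}(\theta_0,\varphi^\ell)\,\mathbf 1\{\hat G(\{0\})\ge(1+t)/2\}\big]$. Both bounds remain true if rejections with $\theta_{0,i}X_i<0$ are also counted as false.*

This is the rate obtained in [4] for a single fixed Cauchy slab. The proof needs no concentration of the fitted prior around a deterministic value.

By Theorems 2 and 3, the MCI procedure with a fitted scale has $\mathrm{FDR}+\mathrm{FNR}\to0$ on $\mathcal L_0[s_n;a,b]$ for every $a>1$. Its equivalence with the $\ell$-value procedure is therefore lost once the scale is estimated.

## 4. Discussion

The failure comes from the factor $G(\{0\})$ in (2). In the setting of Theorem 2, the fitted marginal density still separates signals from noise, but the spike may be replaced by a very narrow slab. The $m$-value is affected by this replacement only through a factor of about two.

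A lower bound on the scale is another remedy. If (5) is restricted to $\sigma\ge\sigma_{\min}$ for a fixed $\sigma_{\min}>0$, then (7) still holds, and Lemma 4 below gives $\hat w\le Cn^{-c}$ with probability at least $1-2/n^2$. Theorem 3 then bounds the FDR of $\varphi^\ell$ at every polynomial sparsity. By Theorem 1, no fixed penalty $\lambda$ achieves this.

We do not treat slabs of finite variance such as the Laplace density, hyperpriors on $(w,\sigma)$, or the critical amplitude $a_\star$. For $q$-values we obtain only a lower bound on the maximal FDR.

## 5. Preliminaries for the proofs

### 5.1. A change of parameters

Put $\rho=w\sigma^\alpha$ and
$$J_\sigma(u)=|u|^{-1-\alpha}k(\sigma^2/u^2),\qquad K_\sigma(u)=|u|^{-3-\alpha}|k'(\sigma^2/u^2)|.$$
The continuous part of $G_{w,\sigma}$ has density $\rho J_\sigma$, and $\partial J_\sigma/\partial(\sigma^2)=-K_\sigma$. Define
$$D(x,u)=\tfrac12\{\phi(x-u)+\phi(x+u)\}-\phi(x),\qquad D_1(x,u)=D(x,u)-\tfrac12u^2\phi''(x),$$
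$$\psi_\sigma(x)=\int D(x,u)J_\sigma(u)\,du,\qquad r_\sigma(x)=\int D_1(x,u)K_\sigma(u)\,du.$$
By scaling and (4), $\frac12\int u^2K_\sigma(u)\,du=c_1\sigma^{-\alpha}$ for a constant $c_1\in(0,\infty)$. In the coordinates $(\rho,\sigma^2)$ we therefore have
$$f=\phi+\rho\psi_\sigma,\qquad \frac{\partial f}{\partial(\sigma^2)}=-c_1w\phi''-\rho r_\sigma.\tag{8}$$

**Lemma 1.** *Uniformly in $\sigma>0$, we have $\int\psi_\sigma=\int r_\sigma=0$ and*
$$\psi_\sigma\ge-C\phi,\qquad|\psi_\sigma(x)|\le C\langle x\rangle^{-1-\alpha},\qquad|r_\sigma(x)|\le C\langle x\rangle^{-3-\alpha}.$$
*As $|x|\to\infty$, still uniformly in $\sigma$,*
$$\psi_\sigma(x)=J_\sigma(x)+o(|x|^{-1-\alpha}),\qquad r_\sigma(x)=K_\sigma(x)+o(|x|^{-3-\alpha}).$$

In particular $f\ge\phi/2$ for small $\rho$. For such $\rho$ we use (8) to define $f$ and $L$ for every $\sigma>0$, even if $w=\rho\sigma^{-\alpha}$ exceeds $1$.

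### 5.2. Score equations

Let
$$A=\sum_i\frac{\rho\psi_\sigma}{f}(X_i),\qquad Q=\sum_i\frac{\rho r_\sigma}{f}(X_i),\qquad W=\sum_i\frac{H\phi}{f}(X_i).$$
By (8),
$$\rho\,\frac{\partial L}{\partial\rho}=A,\qquad\frac{\partial L}{\partial(\sigma^2)}=-(c_1wW+Q).\tag{9}$$
Note that $A=\sum_i\{1-1/\Lambda(X_i)\}$, and that $A/\rho$ is nonincreasing in $\rho$.

**Lemma 2.** *Suppose that $\hat\rho=\hat w\hat\sigma^\alpha>0$. At the maximiser,*
$$2\hat\sigma^2(c_1\hat wW+Q)=\alpha A\ge0,\qquad\text{and}\qquad A=\frac{\lambda\hat w}{1-\hat w}\ \text{ if }\hat w<1.\tag{10}$$
*If moreover $\hat\sigma$ is smaller than a constant depending on $\gamma$, then*
$$A\le Cn\hat\rho\hat\sigma^{2-\alpha},\qquad\sum_i\frac{\langle X_i\rangle^{-1-\alpha}}{f(X_i)}\le Cn.\tag{11}$$

### 5.3. Contribution of the null coordinates

Let $s\to\infty$ with $s\le n^\upsilon$. Set
$$\zeta=\sqrt{2\log(n/s)},\qquad\bar\rho=\frac{s\zeta^\alpha}{n},\qquad\beta=\frac{2\rho}{\alpha\bar\rho},\qquad v=\frac{\sigma^2}{\zeta^2}.$$
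Let $Y$ be a random variable with $P(Y\le y)=y^{\alpha/2}$ for $y\in[0,1]$, so that $EY=a_\star^{-2}$. Denote by $A_0,Q_0,W_0$ the parts of the sums $A,Q,W$ with $i\notin S_0$.

**Lemma 3.** *Suppose that $|S_0|=O(s)$, and fix $B\ge1$. Assertions (a) and (b) hold uniformly over $0<\rho\le B\bar\rho$ and $0<\sigma\le B\zeta$.*

*(a) The functions $\rho\psi_\sigma/f$ and $\zeta^2\rho r_\sigma/f$ are $O(1)$ on $\mathbb R$ and $O(1/\zeta)$ on $[-\zeta,\zeta]$.*

*(b) We have*
$$A_0/s=-\beta Ek(vY)+o_P(1),\qquad \zeta^2Q_0/s=-\beta E[Y|k'(vY)|]+o_P(1),$$
$$\frac{W_0-\sqrt{2n}\,Z_n}{s\zeta^2}=-\alpha\beta\int_0^1y^{1-\alpha}k(v/y^2)\,dy+o_P(1).$$

*(c) For a large enough constant $B'$, $P(\hat\sigma\le B\zeta,\ \hat\rho>B'\bar\rho)\to0$.*

### 5.4. Priors satisfying (7)

For $x\ge0$, define the counts
$$R(x)=\#\{i:|X_i|\ge x\},\qquad S(x)=\#\{i\in S_0:|X_i|\ge x\},\qquad V(x)=\#\{i\le n:|\varepsilon_i|\ge x\}.$$
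Then $R\le V+S$ and $|R-V|\le s_n$. We also set
$$\bar V(x)=2n\overline\Phi(x),\qquad M(x)=nx\phi(x),\qquad \omega(x)=\frac1{\langle x\rangle^{\alpha}\phi(x)}.$$

**Lemma 4.** *There is $c>0$ such that, for large $n$ and with probability at least $1-2/n^2$, every symmetric prior satisfying (7) obeys*
$$\int(u^2\wedge1)\,dG(u)\le n^{-c},\qquad \Lambda\le1+Cn^{-c}/\phi.$$

The next lemma is deterministic. Its conclusion involves only the data, which is why the size of $\mathcal G_\alpha$ costs nothing in Theorem 3.

**Lemma 5.** *Fix $\tau>1$. There is $c_2=c_2(\alpha,\tau)>0$ such that the following holds for all $z$ larger than a constant depending on $(\alpha,\tau)$. If some $G\in\mathcal G_\alpha$ satisfies (7) and $\Lambda(z)\ge\tau$, then*
$$c_2M(z)\le2+R(z)+z^{1+\alpha}\phi(z)\int_0^z(R-\bar V)_+\,\omega.\tag{12}$$

We will repeatedly use the elementary bounds, valid for fixed $p\ge0$ and all $z\ge1$,
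$$\sup_{|x|\le z}\frac{\langle x\rangle^{-p}}{\phi(x)}\le\frac{Cz^{-p}}{\phi(z)},\qquad\int_0^z\frac{\langle x\rangle^{-p}}{\phi(x)}\,dx\le\frac{Cz^{-p-1}}{\phi(z)}.\tag{13}$$

## 6. Proof of the main results

Uniform limits are proved by arguing along an arbitrary sequence of vectors $\theta_0$ in the class considered.

### 6.1. Heuristic

This paragraph is only a guide to the proofs. To first order, the likelihood fits the tail of the prior beyond $\zeta$ to the detectable signals. As $\sigma/\zeta\to0$, this tail becomes a Pareto law, under which $\zeta^2/\theta^2$ has mean $a_\star^{-2}$. Signals smaller than $a_\star\zeta$ therefore push $\sigma$ towards $0$, which is the meaning of $Q>0$ in (9).

The number of signals fixes $\rho=w\sigma^\alpha$, so $w$ is pushed up. By (9), only a negative $W$ can stop it before it reaches $1$. The statistic $W$ compares the variance of the bulk of the data with its fitted value. When there are few signals, its sign is that of $Z_n$.

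### 6.2. Location of the maximiser

We use the notation of Section 5.3.

**Proposition 1.** *Fix $\lambda\ge0$, $1<a\le b<\infty$, $\eta\in(0,1)$ and an integer $N\ge0$. Suppose that $\theta_0$ has $s$ "large" coordinates with modulus in $[a\zeta,b\zeta]$, has $Ns$ coordinates equal to $\eta\zeta$, and vanishes elsewhere.*

*(a) W.h.p. $0<\hat\sigma\le C\zeta$, and $\hat\beta\,Ek(\hat vY)=1+o_P(1)$, the expectation being over $Y$. In particular $\hat\rho\asymp\bar\rho$ w.h.p.*

*(b) If $a>a_\star$, then $\hat\sigma\ge c\zeta$ w.h.p.*

*(c) If $b<a_\star$, then at the maximiser $cs/\zeta^2\le Q\le Cs/\zeta^2$ w.h.p., and*
$$W=\sqrt{2n}\,Z_n+(\mu+o_P(1))\,s\zeta^2,\qquad\mu=N\eta^2-\frac{\alpha}{2-\alpha}.$$

*Proof.* Since $\zeta^2\asymp\log n$, we have $X^*\le C\zeta$ w.h.p. By (6), $\hat\sigma\le B\zeta$ w.h.p. for some $B\ge1$. For a large constant $B'$, consider the rectangle
$$\mathcal R=\{\bar\rho/B'\le\rho\le B'\bar\rho,\ \ 0<\sigma\le B\zeta\}.$$

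*Step 1: the scores on $\mathcal R$.* All but $o_P(s)$ indices in $S_0$ satisfy $|\varepsilon_i|\le\sqrt\zeta$. The other indices can be ignored, because w.h.p. each term of $A$, $\zeta^2Q$ and $\zeta^{-2}W$ is $O(1)$.

For a remaining coordinate equal to $\eta\zeta$, Lemma 3(a) shows that these three terms are $o(1)$, $o(1)$ and $\eta^2+o(1)$.

For a remaining large coordinate, Lemma 1 gives, uniformly on $\mathcal R$,
$$\Lambda(X_i)\ge(n/s)^{a^2-1-o(1)}\to\infty.\tag{14}$$
Put $y_i=\zeta^2/\theta_{0,i}^2\in[b^{-2},a^{-2}]$. By Lemma 1 again, the three terms are $1+o(1)$, $y_i|k'(vy_i)|/k(vy_i)+o(1)$ and $o(1)$.

Write $\operatorname{av}$ for the average over the large coordinates. Adding Lemma 3(b), we obtain, uniformly on $\mathcal R$,
$$A/s=1-\beta Ek(vY)+o_P(1),\tag{15}$$
$$\zeta^2Q/s=\operatorname{av}\frac{y_i|k'(vy_i)|}{k(vy_i)}-\beta E[Y|k'(vY)|]+o_P(1),\tag{16}$$
$$\frac{W-\sqrt{2n}\,Z_n}{s\zeta^2}=N\eta^2-\alpha\beta\int_0^1y^{1-\alpha}k(v/y^2)\,dy+o_P(1).\tag{17}$$

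*Step 2: proof of (a).* For $B'$ large, (15) shows that w.h.p. $A\ge s/2$ at $\rho=\bar\rho/B'$, for all $\sigma\le B\zeta$. By monotonicity,
$$A/\rho\ge cn\zeta^{-\alpha}\qquad\text{for all }\rho\le\bar\rho/B',\ \sigma\le B\zeta.\tag{18}$$
Taking $\sigma=1$, we see that the criterion in (5) increases as $w$ leaves $0$. Hence $\hat\rho>0$ w.h.p. Lemma 3(c) gives $\hat\rho\le B'\bar\rho$ w.h.p.

We claim that $0\le A/\hat\rho=o(n\zeta^{-\alpha})$ at the maximiser. If $\hat\sigma^{2-\alpha}\le\zeta^{-2}$, this follows from (11). Otherwise $\hat\sigma^{-\alpha}$ is at most a power of $\log n$, so $\hat w=\hat\rho\hat\sigma^{-\alpha}\le1/2$. Then (10) gives $A/\hat\rho\le2\lambda\hat\sigma^{-\alpha}$, and the claim holds again.

By (18), the maximiser lies in $\mathcal R$ w.h.p. The claim also gives $A=o(s)$ there, so (15) proves (a).

*Step 3: the profile likelihood.* Integrate (9) over $\mathcal R$, using (15) and (16). By (17), the term $c_1wW$ contributes at most
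$$C\bar\rho\zeta^{2-\alpha}\sup_{\mathcal R}|W|=\frac{s\zeta^2}{n}\,O_P(\sqrt n+s\zeta^2)=o_P(s).$$
Thus, uniformly on $\mathcal R$ and up to a term that does not depend on the parameters,
$$L/s=\log\beta+\operatorname{av}\log k(vy_i)-\beta Ek(vY)+o_P(1).$$
On the curve $\beta Ek(vY)=1$, which lies in $\mathcal R$ for $B'$ large, the right side is $\Gamma(v)-1+o_P(1)$, where
$$\Gamma(v)=\operatorname{av}\log k(vy_i)-\log Ek(vY).$$
The function $\Gamma$ vanishes at $0$ and is Lipschitz on $[0,B^2]$, uniformly in $n$. The points of the curve with $\sigma\ge1$ have $w=o(1)$, so they are admissible and their penalty is $o(1)$. Comparing them with the maximiser and using (a), we get
$$\Gamma(\hat v)\ge\max_{[0,B^2]}\Gamma-o_P(1).\tag{19}$$

*Step 4: proof of (b) and (c).* Suppose that $a>a_\star$. Since $k$ decreases,
$$\Gamma(v)\ge\log k(v/a^2)-\log Ek(vY).$$
The right side vanishes at $0$, where its derivative is $(a_\star^{-2}-a^{-2})|k'(0)|/k(0)>0$. So $\max\Gamma\ge c$, and (19) keeps $\hat v$ away from $0$. This proves (b).

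Suppose that $b<a_\star$. Since $k$ is convex and decreasing, Jensen's inequality gives
$$\Gamma(v)\le\log k(v/b^2)-\log k(v/a_\star^2).$$
The right side is continuous, and negative for $v>0$. So (19) forces $\hat v=o_P(1)$, and then $\hat\beta=1/k(0)+o_P(1)$. Now (16) reads
$$\zeta^2Q/s=\frac{|k'(0)|}{k(0)}\big(\operatorname{av}y_i-a_\star^{-2}\big)+o_P(1),$$
where $\operatorname{av}y_i\ge b^{-2}>a_\star^{-2}$. Together with (17), this proves (c). ∎

**Corollary 1.** *In Proposition 1(c), let $\lambda=0$ and $\mu\ne0$, and put $\kappa=s\zeta^2/\sqrt{2n}$. The events $\{\hat w=1\}$ and $\{Z_n+\mu\kappa>0\}$ differ by an event of vanishing probability. Moreover*
$$P(\hat w=1)=\Phi(\mu\kappa)+o(1),\qquad\hat w\,\mathbf 1\{\hat w<1\}=o_P(1).$$

*Proof.* By the central limit theorem, $(1+\kappa)/|Z_n+\mu\kappa|=O_P(1)$. Proposition 1(c) then gives
$$W=\sqrt{2n}\,(Z_n+\mu\kappa)(1+o_P(1)),\qquad Q/|W|=O_P(\zeta^{-4}),$$
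with $Q>0$ w.h.p. We now use (10). If $\hat w<1$, then $c_1\hat wW=-Q$, so $W<0$ and $\hat w=Q/(c_1|W|)$. If $\hat w=1$, then $c_1W\ge-Q$, which w.h.p. forces $W>0$. ∎

### 6.3. Proof of Theorem 2

Apply Proposition 1 with $s=s_n$ and $N=0$. By (14) and the bound $\ell,q,m\le1/\Lambda$, each procedure rejects all but $o_P(s)$ of the signals. This proves the assertion on the FNR.

If $a>a_\star$, then $\hat w=\hat\rho\hat\sigma^{-\alpha}\le Cs/n$ w.h.p. If $b<a_\star$, Corollary 1 applies with $\mu=-\alpha/(2-\alpha)$. In both cases,
$$P(\hat w=1)=p_n+o(1),\qquad \hat w\,\mathbf 1\{\hat w<1\}=o_P(1).$$

On $\{\hat w=1\}$ all $\ell$-values and $q$-values vanish, and both FDPs equal $1-s/n$. It remains to show that on $\{\hat w<1\}$ they are $o_P(1)$ and $t+o_P(1)$ respectively.

*$\ell$-value part.* By Lemma 3(a), $\Lambda=1+o(1)$ on $[-\zeta,\zeta]$. So w.h.p. only observations beyond $\zeta$ are rejected. The expected number of nulls beyond $\zeta$ is at most $2n\overline\Phi(\zeta)=o(s)$.

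*$q$-value part.* For fixed $y>0$, define $x_y$ by $2n\overline\Phi(x_y)=ys$. Then $x_y\sim\zeta$, and there are $(y+o_P(1))s$ nulls beyond $x_y$. Lemma 1 and Proposition 1(a) give
$$2n\int_{x_y}^\infty f=ys+s\hat\beta\,Ek(\hat vY)+o_P(s)=(y+1+o_P(1))s.$$
Hence $q(x_y)=y/(1+y)+o_P(1)$. Since $q$ is monotone, the number of false discoveries is $\{t/(1-t)+o_P(1)\}s$. The FDP is therefore $t+o_P(1)$. ∎

### 6.4. Proof of Theorem 1

#### 6.4.1. Lower bounds

Take the vector of Proposition 1 with $s=\lfloor s_n/(N+1)\rfloor$ and $a=b\in(1,a_\star)$, and choose $N,\eta$ so that $\mu>0$. This vector belongs to $\ell_0[s_n]$, and $\kappa\sim\kappa_n/(N+1)$.

For $\lambda=0$, Corollary 1 gives
$$\mathrm{FDR}(\theta_0,\varphi^\ell)\ge\Phi\Big(\frac{\mu}{N+1}\,\kappa_n\Big)-o(1).$$
The ratio $\mu/(N+1)$ can be made arbitrarily close to $1$, and $\sup_x|\Phi(cx)-\Phi(x)|\to0$ as $c\to1$. This proves the lower bound in (i).

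Now let $\lambda>0$ and $s_n/s_n^\star\to\infty$. The latter condition is equivalent to $\bar\rho^{2/\alpha}s\zeta^2\to\infty$. It implies $\kappa\to\infty$, because $2/(2+\alpha)>1/2$. So w.h.p. $W\ge cs\zeta^2$ and $Q>0$. Since $\hat w<1$ and $\hat\sigma^\alpha\ge\hat\rho$, (10) yields
$$\frac{\alpha\lambda}{1-\hat w}\ge2c_1\hat\sigma^2W\ge c\,\bar\rho^{2/\alpha}s\zeta^2\to\infty.$$
Every $\ell$-value is at most $2(1-\hat w)$. Hence w.h.p. all hypotheses are rejected, and the FDR tends to $1$.

#### 6.4.2. Upper bounds

Let $s=s_n$, $\theta_0\in\ell_0[s_n]$ and $\Omega=\{\hat w>(1-t)/2\}$. Theorem 3, which is proved independently below, gives
$$\mathrm{FDR}(\theta_0,\varphi^\ell)\le P(\Omega)+o(1).$$

We work on $\Omega$ and discard events of vanishing probability. Lemma 4 gives $\int(\hat\sigma^2u^2\wedge1)\gamma(u)\,du=o(1)$, so $\hat\sigma=o(1)$. Lemma 3 then yields
$$\hat\rho\le B'\bar\rho,\qquad|Q|\le Cs/\zeta^2,\qquad W_0\le\sqrt{2n}\,Z_n+o_P(s\zeta^2).$$

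Since $f\ge(1-C\hat\rho)\phi$, the signals with $|X_i|\le\zeta+1$ contribute at most $(1+o(1))s\zeta^2$ to $W$. By (11), the other signals contribute at most
$$Cn\sup_{x\ge\zeta+1}\langle x\rangle^{3+\alpha}\phi(x)\le Cs\,\zeta^{3+\alpha}e^{-\zeta}=o(s).$$
Therefore
$$W\le\sqrt{2n}\,Z_n+(1+o_P(1))\,s\zeta^2.\tag{20}$$

On the other hand, (10) gives $W\ge-Cs/\zeta^2$. So $Z_n\ge-(1+o_P(1))\kappa_n$ on $\Omega$, and $P(\Omega)\le\Phi(\kappa_n)+o(1)$. This proves (i).

Finally, let $\lambda>0$ and $s_n/s_n^\star\to0$. On $\Omega$ we have $\hat\sigma^2\le C\bar\rho^{2/\alpha}$. By (10) and (20),
$$\alpha\lambda\,\frac{1-t}{2}\le2\hat\sigma^2(c_1W_++|Q|)=O_P\big(\bar\rho^{2/\alpha}(\sqrt n+s\zeta^2)\big).$$
Here $\bar\rho^{2/\alpha}s\zeta^2\to0$ by assumption, and $\bar\rho^{2/\alpha}\sqrt n\le\zeta^2n^{1/2-2/(2+\alpha)}\to0$. The left side is a positive constant, so $P(\Omega)\to0$. ∎

### 6.5. Proof of Theorem 3

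Write $\epsilon_n=\log\log n/\log n$. We use Daniels' identity [5]: for the empirical distribution function $F_n$ of a uniform sample, $P(\sup_uF_n(u)/u\ge y)=1/y$ for $y\ge1$. It shows that $\Delta=\sup_xV(x)/\bar V(x)$ satisfies $P(\Delta\ge y)\le1/y$.

*Step 1: reduction to a threshold.* Define $z_0>z_1>\cdots$ in $[1,\infty)$ by
$$M(z_j)=2^jC_0\log\log n,$$
where $C_0$ is chosen in Step 3. Then $z_0\sim\sqrt{2\log n}$ and $\bar V(z_0)\asymp\epsilon_n$.

Each procedure has a threshold $\hat z\in[0,\infty]$ such that it rejects when $|X_i|>\hat z$ and accepts when $|X_i|<\hat z$. A rejection with $\theta_{0,i}X_i\le0$ requires $|\varepsilon_i|\ge\hat z$, so there are at most $V(\hat z)$ errors of either kind. The event $\{\hat z\ge z_0\}$ thus contributes at most $\bar V(z_0)\le C\epsilon_n$ to the expected FDP.

Suppose now that $\hat z<z_0$, and work on the event of Lemma 4. We claim that $\Lambda(\hat z)\ge\tau$ for a constant $\tau=\tau(t)>1$. For $\varphi^\ell$, on $\{\hat G(\{0\})\ge(1+t)/2\}$, take $\tau=(1+t)/(2t)$. For $\varphi^m$ and $0\le x\le z_0$, the numerator of $m(x)$ in (2) is at least
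$$\frac12\int e^{-x|u|-u^2/2}\,d\hat G(u)\ge\frac12-\frac{1+x}{2}\int(|u|\wedge1)\,d\hat G(u)=\frac12-o(1).$$
So any $\tau\in(1,1/(2t))$ will do.

By Lemma 4, the claim implies $\hat z\ge c_0\sqrt{\log n}$ for some $c_0>0$. From now on we keep only the grid points $z_j\ge c_0\sqrt{\log n}$.

*Step 2: the noise terms in (12).* Let $I=\int_0^{z_0}(V-\bar V)_+\,\omega$. We have
$$E(V-\bar V)_+\le\bar V\wedge\bar V^{1/2},\qquad \bar V(x)\omega(x)\le Cn\langle x\rangle^{-1-\alpha}.$$
Define $z_*$ by $\bar V(z_*)=1$. Since $-(\log\bar V)'(x)\ge x$, we have $0\le z_0-z_*\le C\log\log n/z_*$, and $\bar V(x)\ge e^{(z_*^2-x^2)/2}$ for $x\le z_*$. Splitting the integral at $z_*$ gives
$$EI\le Cn\int_0^{z_*}\frac{e^{-(z_*^2-x^2)/4}}{\langle x\rangle^{1+\alpha}}\,dx+Cn\,\frac{z_0-z_*}{z_*^{1+\alpha}}\le Cnz_0^{-\alpha}\epsilon_n.$$

Fix a small $\delta>0$. Outside an event of probability at most $C\epsilon_n$, we then have $z_0^\alpha I\le\delta n$ and $\Delta\le\delta\log n$. Since $\bar V(z)\le2M(z)/z^2$, for $\delta$ small and $n$ large every grid point $z$ satisfies
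$$2+V(z)+z^{1+\alpha}\phi(z)I\le c_2M(z)/2.$$
Using $R\le V+S$ in (12), we conclude that at every grid point with $\Lambda(z)\ge\tau$,
$$\Sigma(z):=\sum_{i\in S_0}h_z(X_i)\ge\frac{c_2}2M(z),\tag{21}$$
where
$$h_z(x)=\mathbf 1\{|x|\ge z\}+z^{1+\alpha}\phi(z)\int_0^{|x|\wedge z}\omega.$$

*Step 3: from $\Sigma$ to true discoveries.* By (13), $0\le h_z\le C$. Moreover, for $X\sim\mathcal N(\theta,1)$ with $\theta\ge0$,
$$E[h_z(X)\mathbf 1\{|X|<z\}]\le C\phi(z)\int_0^z\Big(\frac z{\langle x\rangle}\Big)^{1+\alpha}e^{\theta x-\theta^2/2}\,dx.$$

Let $\xi=(1-\upsilon)/8$. If $\theta\ge\xi z$, we use $(z/\langle x\rangle)^{1+\alpha}\le e^{3(z-x)}$ and $\phi(y)\le(1+y_+)\overline\Phi(y)$. The right side is then at most
$$C\,\frac{\phi(z-\theta)}{\theta-3}\le C\,\overline\Phi(z-\theta).$$
If $\theta<\xi z$, then $Eh_z(X)\le Cz^4\phi(z)e^{\xi z^2}$. Since $z^2\le4\log n$ and $s_n\le n^\upsilon$, such coordinates contribute $o(M(z))$ in total. So, uniformly on the grid,
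$$E\Sigma(z)\le C\,ES(z)+o(M(z)).$$

Consequently there is $c_3>0$ such that, at each grid point,
$$E\Sigma(z)\le c_2M(z)/4\qquad\text{or}\qquad ES(z)\ge2c_3M(z).$$
Both $\Sigma(z)$ and $S(z)$ are sums of independent, bounded, nonnegative variables. In either case Bernstein's inequality gives
$$P\big(\Sigma(z)\ge c_2M(z)/2,\ \ S(z)<c_3M(z)\big)\le e^{-cM(z)},$$
with $c$ independent of $C_0$. For $C_0$ large, these probabilities sum to at most $1/\log n$.

In view of (21), outside an event of probability at most $C\epsilon_n$, every grid point with $\Lambda(z_j)\ge\tau$ satisfies $S(z_j)\ge c_3M(z_j)$.

*Step 4: conclusion.* Let $z_j$ be the smallest grid point exceeding $\hat z$. Then $\Lambda(z_j)\ge\tau$ and $M(\hat z)\le2M(z_j)$. Outside the exceptional events,
$$\mathrm{FDP}\le\frac{V(\hat z)}{S(z_j)}\le\frac{2\Delta\bar V(\hat z)}{c_3M(\hat z)}\le\frac{C\Delta}{\log n}.$$
The tail bound on $\Delta$ gives $E[1\wedge(C\Delta/\log n)]\le C\epsilon_n$, which completes the proof. ∎

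## 7. Proofs of the intermediate lemmas

**Proof of Lemma 1.** We have $J_\sigma(u)\le C|u|^{-1-\alpha}$ and $K_\sigma(u)\le C|u|^{-3-\alpha}$. By Taylor's formula, $D(\cdot,u)$ is $O(u^2\wedge1)$ and $D_1(\cdot,u)$ is $O(u^4\wedge u^2)$, both in $L^1$ and in $L^\infty$. These two functions integrate to zero, and $D(\cdot,u)\ge-(1-e^{-u^2/2})\phi$. Hence $\psi_\sigma$ and $r_\sigma$ are uniformly bounded and integrate to zero, and $\psi_\sigma\ge-C\phi$.

It remains to prove the expansions, which imply the decay bounds. By Taylor's formula again, the range $|u|\le|x|/2$ contributes $O(e^{-x^2/9})$ to $\psi_\sigma(x)$ and to $r_\sigma(x)$. So do the terms $\phi(x)$ and $u^2\phi''(x)$ on the range $|u|>|x|/2$. What remains of $|x|^{1+\alpha}\psi_\sigma(x)$ is
$$E\big[\,|x/U|^{1+\alpha}k(\sigma^2/U^2)\,\mathbf 1\{|U|>|x|/2\}\big],\qquad U\sim\mathcal N(x,1).$$
The integrand is bounded, and $U/x\to1$ in probability. Since $k$ extends continuously to $[0,\infty]$, we have $\sup_r|k(cr)-k(r)|\to0$ as $c\to1$. So the expectation is $k(\sigma^2/x^2)+o(1)$, uniformly in $\sigma$. The same argument with $k'$ treats $r_\sigma$. ∎

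**Proof of Lemma 2.** In the original coordinates $(w,\sigma)$, (9) reads
$$w\,\partial_wL=A,\qquad\sigma\,\partial_\sigma L=\alpha A-2\sigma^2(c_1wW+Q).$$
Since $\hat w>0$ and $\hat\sigma\in(0,\infty)$, the first-order conditions give (10).

For small $\sigma$, Lemma 1 gives $f\ge\phi/2$ and $\langle x\rangle^{-1-\alpha}\le C\psi_\sigma(x)+C'\phi(x)$. The sum $\Xi$ on the left of the second inequality in (11) therefore satisfies $\Xi\le C(A/\hat\rho+n)$.

Also $|W|\le C\Xi$ and $|Q|\le C\hat\rho\,\Xi$, so (10) gives $A/\hat\rho\le C\hat\sigma^{2-\alpha}\Xi$. For $\hat\sigma$ small enough, these two inequalities imply $\Xi\le Cn$, and (11) follows. ∎

**Proof of Lemma 3.** (a) Recall that $\phi(\zeta)=(2\pi)^{-1/2}s/n$. On $[-\zeta,\zeta]$ the claim follows from Lemma 1, (13) and $f\ge\phi/2$. For $|x|>\zeta$ we have $\sigma/|x|\le B$, so Lemma 1 gives $f\ge\rho\psi_\sigma\ge c\rho|x|^{-1-\alpha}$. The claim follows there too.

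(b) We have
$$2n\overline\Phi(\zeta)\le Cs/\zeta,\qquad nE[H(\varepsilon_1)\mathbf 1\{|\varepsilon_1|>\zeta\}]\le Cs\zeta,\qquad\sum_{i\in S_0}H(\varepsilon_i)=O_P(\sqrt s).$$
By these bounds and (a), only the set $\mathcal I=\{i\notin S_0:|X_i|\le\zeta\}$ matters. Note that $H\phi/f=H-\rho H\psi_\sigma/f$. Let $h$ be one of $\psi_\sigma$, $\zeta^2r_\sigma$ and $\zeta^{-2}H\psi_\sigma$. We show that, uniformly,
$$\sum_{i\in\mathcal I}\frac{\rho h}{f}(X_i)=(n-|S_0|)\,\rho\int_{-\zeta}^\zeta h+o_P(s).\tag{22}$$

On $[-\zeta,\zeta]$ we have $|h|\le C\zeta^2\langle x\rangle^{-3-\alpha}$. Replacing $f$ by $\phi$ in (22) thus creates an error whose supremum over the parameters has expectation at most
$$Cn\bar\rho^2\zeta^2\int_0^\zeta\frac{\langle x\rangle^{-4-2\alpha}}{\phi(x)}\,dx\le\frac{Cs}{\zeta^3}.$$

Next, write $h=\int d(\cdot,u)j_\sigma(u)\,du$ with $0\le j_\sigma(u)\le C|u|^{-1-\alpha}$. The kernel $d$ is $D$, $\zeta^2D_1/u^2$ or $\zeta^{-2}HD$, and it does not depend on the parameters. Put $\|g\|^2=\int_{-\zeta}^\zeta g^2/\phi$. The supremum of the absolute deviation of $\sum_{\mathcal I}(\rho h/\phi)(X_i)$ from its mean has expectation at most
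$$C\bar\rho\sqrt n\int\|d(\cdot,u)\|\,|u|^{-1-\alpha}\,du.\tag{23}$$

A direct computation gives
$$\int D^2/\phi=\cosh(u^2)-1,\qquad \int D_1^2/\phi=\cosh(u^2)-1-u^4/2.$$
Hence $\|d(\cdot,u)\|\le C(u^2\wedge1)\zeta^2(n/s)^{1/4}$ for $|u|\le\zeta/2$. For $|u|>\zeta/2$, the bound $\|D(\cdot,u)\|^2\le C/\phi(\zeta)$ gives $\|d(\cdot,u)\|\le C\sqrt{n/s}$. So (23) is at most
$$C\bar\rho\sqrt n\,\zeta^{-\alpha}\sqrt{n/s}=C\sqrt s,$$
and (22) holds.

Finally, Lemma 1 and $\alpha<2$ give
$$\int_{-\zeta}^\zeta\psi_\sigma=-\frac2\alpha\,\zeta^{-\alpha}\{Ek(vY)+o(1)\},\qquad\int_{-\zeta}^\zeta r_\sigma=-\frac2\alpha\,\zeta^{-2-\alpha}\{E[Y|k'(vY)|]+o(1)\},$$
$$\int_{-\zeta}^\zeta H\psi_\sigma=2\zeta^{2-\alpha}\Big\{\int_0^1y^{1-\alpha}k(v/y^2)\,dy+o(1)\Big\}.$$
Since $n\rho=\alpha\beta s\zeta^\alpha/2$, assertion (b) follows.

(c) Each term of $A$ is at most $1$. Apply (b) with $B\vee B'$ in place of $B$. At $\rho=B'\bar\rho$, uniformly over $\sigma\le B\zeta$,
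$$A\le|S_0|-\frac{2B'}\alpha\,k(B^2)\,s+o_P(s).$$
For $B'$ large, this is negative w.h.p. The claim follows because $A/\rho$ is nonincreasing in $\rho$ and $A\ge0$ at the maximiser. ∎

**Proof of Lemma 4.** The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that $P(\sup|V-\bar V|>y\sqrt n)\le2e^{-2y^2}$. So, with probability at least $1-2/n^2$,
$$\sup|R-\bar V|\le nd_n,\qquad d_n=s_n/n+\sqrt{\log n/n}.$$
The function $3\wedge(1/\Lambda)$ is monotone in $|x|$ and takes values in $[0,3]$. On this event, (7) therefore implies
$$\int\{3\wedge(1/\Lambda)\}\,\phi\le1+5d_n.$$
Now $\int\Lambda\phi=1$, and $\{3\wedge(1/y)\}+y-2\ge(y-1)^2/(y+1)$ for $y>0$. By the Cauchy–Schwarz inequality,
$$\|f-\phi\|_1^2\le2\int\frac{(f-\phi)^2}{f+\phi}\le10d_n.$$
The first claim follows from the identity
$$\int(\phi-f)(x)\,e^{-x^2/2}\,dx=2^{-1/2}\int(1-e^{-u^2/4})\,dG(u).$$
The second follows from the first and $|D(x,u)|\le C(u^2\wedge1)$. ∎

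**Proof of Lemma 5.** For $p\in(0,1]$, the prior $(1-p)\delta_0+pG$ belongs to $\mathcal G_\alpha$ and has likelihood ratio $\Lambda_p=1+p(\Lambda-1)$. It also satisfies (7), because $1-1/\Lambda_p\ge p(1-1/\Lambda)$. We may therefore assume that $\Lambda(z)=\tau$.

Let $T=G(\{|u|\ge3z\})$. Monotonicity of $u^{1+\alpha}\nu(u)$ gives
$$\nu(u)\le CTz^\alpha u^{-1-\alpha},\qquad0<u\le3z.$$
For $0\le x\le z$,
$$\phi(x)\Lambda'(x)=\int_0^\infty u\{\phi(x-u)-\phi(x+u)\}\,\nu(u)\,du.$$
The range $u>3z$ contributes at most $CT$. For $u\le\langle x\rangle/2$, the term in braces is at most $Cue^{-x^2/9}$. Splitting the remaining integral at $\langle x\rangle/2$ and using $\alpha<2$, we obtain
$$0\le\Lambda'(x)\le CTz^\alpha\omega(x),\qquad0\le x\le z.\tag{24}$$
Since $\Lambda(0)\le1$, integrating (24) with (13) gives $\tau-1\le CT/\{z\phi(z)\}$. That is,
$$T\ge c_4z\phi(z)\tag{25}$$
for some $c_4>0$.

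For every $x$ we have $1-1/\Lambda(x)\le\Lambda(|x|\wedge z)-1+\mathbf 1\{|x|\ge z\}$. Summing over the observations and using (7), we get
$$-2\le R(z)+n\Big\{\int\Lambda(|x|\wedge z)\,\phi(x)\,dx-1\Big\}+\int_0^z(R-\bar V)\,\Lambda'.$$
The term in braces equals $-\int_{|x|>z}(f-\tau\phi)$, which is at most $-T/2+2\tau\overline\Phi(z)$. By (25), it is at most $-T/4$ for large $z$. With (24), this gives
$$\frac{nT}4\le2+R(z)+CTz^\alpha\int_0^z(R-\bar V)_+\,\omega.$$
Multiplying by $c_4z\phi(z)/T\le1$ and adjusting the constant proves (12). ∎
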